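# Optimal Lottery Pricing for a Unit-Demand Buyer Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller faces one unit-demand buyer whose item values are independent and finitely supported, with values and probabilities given as rationals in binary. Chen, Diakonikolas, Orfanou, Paparas, Sun, and Yannakakis proved that, for support size 3, no randomized algorithm that always halts in polynomial time implements an exactly optimal mechanism, unless $\mathrm{P}^{\mathrm{NP}}=\mathrm{P}^{\#\mathrm{P}}$. We determine the complexity of this problem. For support size at most 3, it is EXP-complete to decide whether optimal mechanisms give a specified item to a specified valuation with probability at least $0.99$ or at most $0.01$. Comparing the optimal revenue with a given number is EXP-complete under Turing reductions. For support size 2, we show that computing optimal allocations and computing the optimal revenue are #P-hard under Turing reductions, even when all items but one have the same high value. Together these results remove the complexity assumption from the theorem of Chen et al.

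**Key words.** lottery pricing, optimal mechanism design, unit-demand buyer, exponential time

**AMS subject classification.** 68Q17

## 1. Introduction

Myerson's theory [Mye81] gives a simple description of the best way to sell one item. With several items, a seller can gain by offering lotteries, and the optimal menu may be exponentially long. This leaves open whether the menu can at least be evaluated efficiently, one valuation at a time.

We consider a seller with $n$ items and a unit-demand, quasi-linear buyer whose valuation $\mathbf v$ is drawn from $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_n$. An instance $I$ lists the values and probabilities of each $\mathcal D_i$ as rationals in binary. A lottery delivers at most one item, at random, for a price. The buyer takes a favorite lottery from the seller's menu, or takes nothing. Let $\mathrm{Opt}(I)$ be the largest expected revenue of a menu, or equivalently of a truthful and individually rational mechanism. We study two problems.

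- **Revenue:** *Given $I$ and a rational number, is $\mathrm{Opt}(I)$ larger than that number?*
- **Allocation:** *Given $I$, a valuation $\mathbf v$, and a set $A$ of items, consider the probability that $\mathbf v$ receives an item of $A$. It is promised to be at least $0.99$ in every optimal mechanism, or at most $0.01$ in every optimal mechanism. Which is the case?*

Both problems are in EXP, because optimal mechanisms are the solutions of a linear program of exponential size. The best lower bound we know of is that of Chen et al. [CDO+22, Theorem 1.4]. They embed a #P-hard problem in instances with support size at most 3, and conclude that optimal mechanisms cannot be implemented in polynomial time unless $\mathrm{P}^{\mathrm{NP}}=\mathrm{P}^{\#\mathrm{P}}$. Our main result closes the gap between these bounds.

**Theorem 1.1.** *On instances in which every $\mathcal D_i$ has support size at most $3$, Allocation is EXP-complete under polynomial-time many-one reductions, even when $A$ is a single item. On the same instances, Revenue is EXP-complete under polynomial-time Turing reductions.*

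By the time hierarchy theorem, neither problem has a polynomial-time algorithm.

The hardness result of [CDO+22] does not cover support size 2. In that case optimal item prices can be computed in polynomial time [CDP+18], and so can an optimal mechanism if all items have the same high value [CDO+22, Theorem 1.2]. We show that one exceptional item makes the problem hard.

**Theorem 1.2.** *On instances in which every $\mathcal D_i$ has support size $2$ and all items but one have the same high value, Revenue and Allocation are #P-hard under polynomial-time Turing reductions. For Allocation this holds with $0.99$ and $0.01$ replaced by $1$ and $0$, however the queries that violate the promise are answered.*

Combining the two theorems gives the conclusion of [CDO+22, Theorem 1.4] without any assumption. We allow a randomized algorithm to toss a coin with any rational bias that it has written down.¹

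**Theorem 1.3.** *There is no randomized algorithm $\mathcal A$ that always halts in polynomial time and for which $\mathbf v\mapsto\mathcal A(I,\mathbf v)$ is an optimal mechanism for every instance $I$ with support size at most $3$. Moreover, unless $\mathrm{EXP}=\mathrm{BPP}$, no polynomial-time algorithm for these instances samples within total variation distance $1/4$ of the allocation of $\mathbf v$ in some optimal mechanism.*

¹ Biased coins matter here. An algorithm with fair coins and bounded running time has dyadic output probabilities, so it already fails on the probabilities $1/n$ in [CDO+22, Corollary 4.5].

These results concern exact optimality. Our instances contain exponentially large and exponentially small numbers, and we claim no hardness for approximating the revenue within a factor $1-1/\mathrm{poly}(n)$.

### 1.1. Related work

For a unit-demand buyer with an explicitly listed joint distribution, optimal lotteries can be found in polynomial time [BCKW15]. For independent values, optimal item pricing is NP-complete at support size 3 [CDP+18], and optimal menus may need $\Omega(2^n)$ lotteries at support size 2 [CDO+22]. Item pricing earns a constant fraction of the optimal revenue [CMS15, JL26], and Kothari et al. [KMS+19] gave a quasi-polynomial-time approximation scheme.

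For an additive buyer, Daskalakis, Deckelbaum, and Tzamos [DDT14] proved #P-hardness at support size 2. Liu, Liu, and Wang [LLW26] recently proved #P-hardness for identical distributions of growing support, and Lin, Shi, and Xie [LSX26] gave a polynomial-time approximation scheme.

### 1.2. Ideas behind the proofs

Both proofs use a fact that is central in [CDO+22]: the lottery sold to the lowest valuation imposes a linear lower bound $\ell$ on the buyer's utility. We also borrow from that paper the use of widely separated probability scales.

For Theorem 1.2 we add a rare item of large value. As in [CDO+22] and, in the additive setting, [DDT14], the optimal utility is then the maximum of $\ell$ and a constant. The lowest valuation is served when a vector of parameters lies outside a certain convex body, and is not served when it lies inside. The support function of this body is #P-hard to evaluate, so membership is #P-hard by the ellipsoid method. This last step follows the treatment of the Chow parameters polytope by Gopalan, Nisan, and Roughgarden [GNR15]; see also [DP19].

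For Theorem 1.1 we must simulate an exponentially long computation. Our gadgets have errors of size $2^{-\mathrm{poly}(n)}$, so the simulated problem needs a gap larger than that. The interactive proofs of Goldwasser, Kalai, and Rothblum [GKR15] supply such a gap. We turn them into the question of whether several random subset sums can be coupled so that their total is always zero. This is an instance of joint mixability [Wan15]. The conversion uses the standard flow description of a Markov decision process, and is in the spirit of the universality of three-way transportation programs [DO06].

We then embed the corresponding packing program in the seller's problem. Rare low valuations force the utility to be roughly the maximum of a prescribed linear form and a constant. Where the constant is larger, the incentive constraints make the probabilities of certain *main items* monotone functions of the set of high items. A unit-demand buyer receives at most one item, so these probabilities sum to at most 1. This gives the packing constraints.

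**Organization.** Section 2 fixes notation and states the tools we cite. Section 3 proves Theorem 1.2. Section 4 proves Theorems 1.1 and 1.3.

## 2. Preliminaries

### 2.1. The standard linear program

Let $D$ be the support of $\mathcal D$ and let $\mathbf a\in D$ be the coordinatewise lowest valuation. A *subprobability vector* is a nonnegative vector with sum at most 1. A mechanism assigns to each $\mathbf v\in D$ a utility $u(\mathbf v)\ge0$ and a subprobability vector $\mathbf q(\mathbf v)$, subject to

$$u(\mathbf v')\ \ge\ u(\mathbf v)+(\mathbf v'-\mathbf v)\cdot\mathbf q(\mathbf v)\qquad\text{for all }\mathbf v,\mathbf v'\in D.\tag{2.1}$$

The payment at $\mathbf v$ is $\mathbf v\cdot\mathbf q(\mathbf v)-u(\mathbf v)$, and $\mathrm{Opt}(I)$ is the maximum expected payment. By (2.1), $u$ is nondecreasing. Any menu containing the free empty lottery yields a mechanism, by assigning each valuation any one of its favorite lotteries. A lottery is *complete* if its probabilities sum to 1.

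For a vector $x$ and a set $T$, we write $x(T)$ for the sum of those entries of $x$ whose indices lie in $T$. We write $s_+=\max\{s,0\}$.

### 2.2. Tools

**Theorem 2.1** ([GKR15]). *Every language in P has a public-coin interactive proof with perfect completeness and soundness error $1/2$ whose verifier runs in polynomial time and logarithmic space.*

**Theorem 2.2** ([GLS88, Section 4.3]). *Let $\mathcal K\subseteq\mathbb R^n$ be a convex body, given with a ball inside it and a ball containing it. Suppose an oracle, on a rational point $\gamma$ and rational $\epsilon>0$, correctly asserts either that $\gamma$ is within distance $\epsilon$ of $\mathcal K$, or that it is within distance $\epsilon$ of a point outside $\mathcal K$. Then for rational $\ell$, the number $\max_{\gamma\in\mathcal K}\gamma\cdot\ell$ can be approximated within $2^{-b}$ in oracle time polynomial in $b$ and the input length.*

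We also need a routine encoding of circuits as subset sums. We read $+1$ as true and $-1$ as false.

**Lemma 2.3.** *Given a circuit with $m$ inputs, one can compute in polynomial time an integer linear form $\lambda\cdot s$ in $\pm1$ variables $s_0,s_1,\dots,s_m$ and auxiliary $\pm1$ variables with the following property. For fixed $s_0,\dots,s_m$, the equation $\lambda\cdot s=0$ has exactly one solution if the circuit accepts $(s_0s_1,\dots,s_0s_m)$, and none otherwise.*

*Proof.* Use NAND gates. For a gate $g$ with inputs $i,j$, introduce variables $s_g,s_g'$ and the equation $s_i+s_j+2s_g-s_g'-s_0=0$. If $s_0=1$, it has a unique solution $(s_g,s'_g)$, and $s_g$ is the value of the gate. Add $s_g-s_0=0$ for the output gate. The case $s_0=-1$ follows by negating all variables. Each left-hand side is an integer of absolute value at most 6. Their combination with coefficients $1,7,7^2,\dots$ therefore vanishes only when all of them do. ∎

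In particular, counting the $\pm1$ solutions of $\lambda\cdot s=0$ is #P-hard.

## 3. Distributions with support size 2

Let $n=2N$, $r=1/(4n)$, and $f(R)=r^{|R|}(1-r)^{n-|R|}$ for $R\subseteq[n]$. For a positive vector $c$ with $\max_j c_j\le2\min_j c_j$, put

$$\omega_c(R)=f(R)\Big(1+c(R)-\frac r{1-r}\,c([n]\setminus R)\Big).$$

Since $nr/(1-r)\le1/3$, we have $\omega_c(R)>0$ for $R\ne\emptyset$. Collecting terms shows that every set function $U$ satisfies

$$\sum_R\omega_c(R)U(R)=\sum_Rf(R)\Big(U(R)+\sum_{j\in R}c_j\big(U(R)-U(R\setminus\{j\})\big)\Big).\tag{3.1}$$

In particular $\sum_R\omega_c(R)=1$. For $\ell\in\mathbb R^n_{\ge0}$ define

$$F_c(\ell)=\min_{\theta\ge0}\sum_R\omega_c(R)\max\{\ell(R),\theta\}=\min_{\theta\ge0}\Big(\theta+\sum_{R\ne\emptyset}\omega_c(R)(\ell(R)-\theta)_+\Big).\tag{3.2}$$

The second expression shows that $F_c$ is convex, nondecreasing, and positively homogeneous. It also shows that the minimum is attained at some $\theta\le\ell([n])$.

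### 3.1. Characterization of optimal solutions

Consider the following instance with $n+1$ items. Item $j\in[n]$ has value $1$ with probability $r$ and value $1-d_j$ otherwise, where $0<d_j<1$ and $\max_j d_j\le2\min_j d_j$. Item $n+1$ has value $t>1$ with probability $\delta$ and value $0$ otherwise. Put

$$c_j=\frac{t-1}{d_j},\qquad\gamma_j=\frac{1-\delta}{\delta}\Big(f(\emptyset)\frac{1-d_j}{d_j}-r\Big),\qquad Z_0=\delta t+(1-\delta)(1-f(\emptyset)).$$

**Lemma 3.1.** *Let $\pi$ be a subprobability vector on $[n]$ and let $\ell_j=d_j\pi_j$. The largest revenue of a mechanism with $q_j(\mathbf a)=\pi_j$ for all $j\in[n]$ is $Z_0+\delta\big(\gamma\cdot\ell-F_c(\ell)\big)$.*

*Proof.* Write a valuation as $(R,0)$ or $(R,t)$, where $R\subseteq[n]$ is the set of high items.

*Upper bound.* By (2.1), both $(R,0)$ and $(R,t)$ have utility at least $\ell(R)$. The valuation $\mathbf a$ pays at most $\sum_j(1-d_j)\pi_j$, and $(R,0)$ pays at most $1-\ell(R)$ for $R\neq\emptyset$.

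Let $U(R)=u(R,t)$ and $\theta=U(\emptyset)$. Then $U(R)\ge\max\{\ell(R),\theta\}$, with equality at $\emptyset$. For $j\in R$, (2.1) gives $q_j(R,t)\ge(U(R)-U(R\setminus\{j\}))/d_j$. The payment at $(R,t)$ is at most $t-U(R)-(t-1)\sum_{j\in R}q_j(R,t)$. By (3.1), its mean is at most $t-\sum_R\omega_c(R)U(R)\le t-F_c(\ell)$. Adding the contributions gives the bound.

*Lower bound.* Choose a minimizer $\theta\le\ell([n])\le1$ in (3.2). The following mechanism makes all the bounds above tight.

- Give $\mathbf a$ the lottery $\pi$ with utility 0. A valuation with high set $T$ gets utility $\ell(T)$ from this lottery.
- For $R\ne\emptyset$, give $(R,0)$ utility $\ell(R)$, probability $\pi_j$ of each $j\in R$, and the remaining probability on some item of $R$. A valuation with high set $T$ gets at most $\ell(R\cap T)$ from this lottery.
- Give $(R,t)$ utility $U(R)=\max\{\ell(R),\theta\}$. Give it each $j\in R$ with probability $x_j/d_j\le\pi_j$, where $x_j=\min\{\ell_j,U(R)-\theta\}$, and item $n+1$ with the remaining probability $q$.

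It remains to check deviations to the last kind of lottery. The valuation $(T,t)$ gets $U(R)-x(R\setminus T)$. If $x_j=U(R)-\theta$ for some $j\in R\setminus T$, this is at most $\theta$. Otherwise it equals $U(R)-\ell(R\setminus T)\le U(T)$.

The valuation $(T,0)$ gets $U(R)-x(R\setminus T)-tq$. If $U(R)=\theta$, this is $\theta-t<0$. Otherwise $U(R)=\ell(R)$ and $q\ge\sum_{j\in R}(\ell_j-x_j)/d_j\ge\ell(R)-x(R)$. The utility is then at most $x(R\cap T)\le\ell(T)$. ∎

Homogeneity gives the following consequence.

**Corollary 3.2.** *If $\gamma\cdot\ell>F_c(\ell)$ for some $\ell\ge0$, then $\mathrm{Opt}>Z_0$ and $\sum_{j\in[n]}q_j(\mathbf a)=1$ in every optimal mechanism. If $\gamma\cdot\ell<F_c(\ell)$ for all nonzero $\ell\ge0$, then $\mathrm{Opt}=Z_0$ and this sum is $0$ in every optimal mechanism.*

### 3.2. Choices of parameters

Choose $c_0>0$ so that $\omega=\omega_{c_0\mathbf 1}$ satisfies

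$$\sum_{|R|>N}\omega(R)+\frac12\sum_{|R|=N}\omega(R)=1.\tag{3.3}$$

By (3.1), the left side is affine in $c_0$, has positive slope, and is less than 1 at $c_0=0$. So $c_0$ exists and is computable in polynomial time. Let $F=F_{c_0\mathbf 1}$.

**Lemma 3.3.** *Given a positive rational vector $\ell$ and $b$ in unary, it is #P-hard to approximate $F(\ell)$ within $2^{-b}$.*

*Proof.* For $w$ with $w([n])=0$, let $Y(w)=\sum_{|R|=N}|w(R)|$. Suppose $\|w\|_1\le1/2$ and take $\ell=\mathbf 1+w$. Complementing a set of size $N$ negates $w(R)$. By (3.3), the function of $\theta$ in (3.2) therefore has subgradient 0 at $\theta=N$. Since $w(R)$ sums to zero over the sets of each size,

$$F(\mathbf 1+w)=F(\mathbf 1)+\tfrac12\,\omega([N])\,Y(w).$$

By scaling and rounding, we can thus compute $Y(w)$ exactly for every integer vector $w$ with sum zero.

Now let $\lambda\in\mathbb Z^m$, fix an integer $G>\|\lambda\|_1$, and form the $2m$ numbers $3^iG\pm\lambda_i$. A subset has half of their total exactly when it takes one number from each pair and the chosen signs solve $\lambda\cdot s=0$. Multiply each number by $2m$ and subtract their original total. This gives an integer vector $w$ with sum zero whose zero-sum $m$-subsets correspond to the solutions.

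For an integer $x$, the quantity $|x+1|+|x-1|-2|x|$ is 2 if $x=0$ and is 0 otherwise. So, with $N=m+1$, the difference $Y(w,1,-1)-Y(w,0,0)$ is twice the number of solutions. ∎

*Proof of Theorem 1.2.* Let $\mathcal K=\{\gamma\ge0:\gamma\cdot\ell\le F(\ell)\text{ for all }\ell\ge0\}$. By (3.1), $F(\ell)\ge r\,\ell([n])$. Taking $\theta=1$ shows that $F$ is at most 1 on each coordinate vector. Hence $[0,r]^n\subseteq\mathcal K\subseteq[0,1]^n$.

For positive $\ell$, a subgradient $\gamma$ of $F$ at $\ell$ lies in $\mathcal K$ and satisfies $\gamma\cdot\ell=F(\ell)$. Thus $F(\ell)=\max_{\gamma\in\mathcal K}\gamma\cdot\ell$. By Lemma 3.3, it suffices to implement the oracle of Theorem 2.2. Points outside $[0,1]^n$ are outside $\mathcal K$, so let $\gamma\in[0,1]^n$, and let $0<\epsilon\le1/4$.

Define an instance by

$$\frac\delta{1-\delta}=\frac\epsilon2,\qquad\frac1{d_j}=1+\frac{r+\epsilon\gamma_j/2}{f(\emptyset)},\qquad t=1+\frac{c_0}{1+r/f(\emptyset)}.$$

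Its vector $\gamma$ is the given one. Since $f(\emptyset)\ge3/4$, we have $c_0\le c_j\le(1+\epsilon)c_0$. For $R\ne\emptyset$,

$$|\omega_c(R)-\omega(R)|\le\epsilon c_0|R|f(R)\le\tfrac32\epsilon\,\omega(R),$$

and so $|F_c-F|\le\frac32\epsilon F$. The first case of Corollary 3.2 therefore holds if $\gamma\notin(1+2\epsilon)\mathcal K$, and the second holds if $\gamma\in(1-2\epsilon)\mathcal K$.

Ask whether $\mathrm{Opt}>Z_0$, or ask whether $\mathbf a$ receives an item of $[n]$. A negative answer proves $\gamma\in(1+2\epsilon)\mathcal K$, and a positive answer proves $\gamma\notin(1-2\epsilon)\mathcal K$. This holds whether or not the query satisfies the promise. We obtain the required oracle with accuracy $4\epsilon\sqrt n$. ∎

## 4. Exponential-time hardness with support size 3

Fix a language $\mathcal L\in\mathrm{EXP}$ and an input $x$. Section 4.1 turns $x$ into a packing program, and section 4.2 turns that program into an instance. Section 4.3 analyzes a simplified form of the seller's problem. Section 4.4 shows that the simplification is accurate. The notation is independent of section 3.

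### 4.1. A packing problem

A *packing instance* consists of disjoint blocks $B_1,\dots,B_K$ with $|B_k|=2N_k$, and an integer vector $g$ on $B=\bigcup_kB_k$ with $g(B_k)=0$ for each $k$. We require $K\ge4$ and $N_k=1$ for $k\le K-3$. Let $\mathcal B_k$ be the family of $N_k$-subsets of $B_k$.

A *selection* picks at most one set from each family. It is *admissible* if it omits some family, or if it picks $T_1,\dots,T_K$ with $\sum_kg(T_k)\le0$. Define

$$\mathrm{Val}=\max\Big\{\sum_{k=1}^K\mathbb E_{T\in\mathcal B_k}z(T)\ :\ z\ge0,\ \sum_{T\in\mathcal S}z(T)\le1\text{ for all admissible }\mathcal S\Big\},$$

where the expectations are uniform. Clearly $\mathrm{Val}\le K$.

**Lemma 4.1.** *From $x$ one can compute in polynomial time a packing instance and a rational $\xi\in(0,1)$ such that $\mathrm{Val}\le1$ if $x\in\mathcal L$, and $\mathrm{Val}\ge1+\xi$ if $x\notin\mathcal L$.*

*Proof.* **Step 1: a game.** Padding inputs to exponential length puts $\mathcal L$ in P. Apply Theorem 2.1 to the padded input. A configuration of the verifier, including a step counter, has $\mathrm{poly}(|x|)$ bits, and no run repeats a configuration. Each nonhalting configuration $c$ has two successors $c^0,c^1$, computable in polynomial time. Either a fair coin or the prover chooses between them. A deterministic step counts as a prover step with $c^0=c^1$.

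Let $\mathrm{val}(c)$ be 1 or 0 at accepting or rejecting configurations. Let it be the average over the successors at coin steps and the maximum at prover steps. We may assume that the initial configuration $c_{\rm in}$ is nonhalting. Since the coins are public, $\mathrm{val}(c_{\rm in})=1$ if $x\in\mathcal L$, and $\mathrm{val}(c_{\rm in})\le1/2$ otherwise.

**Step 2: triples.** A *move* is a pair $(c,b)$ with $c$ nonhalting and $b\in\{0,1\}$. Let $E$ consist of all moves, a symbol $*$, and padding elements, with $|E|=Q=\frac12\binom{2N}N$ for some $N=\mathrm{poly}(|x|)$, $N\ge100$. For a coin move $e=(c,b)$ put $\bar e=(c,1-b)$. For every other $e\in E$ put $\bar e=e$.

Draw arrows $(c,b)\to(c^b,b')$ if $c^b$ is nonhalting, $(c,b)\to*$ if $c^b$ accepts, and $*\to(c_{\rm in},b')$. The *legal* triples are $(e,e',\bar e)$ for each arrow $e\to e'$, and $(e,e,e)$ for each $e\ne*$.

*If $x\in\mathcal L$, some distribution on legal triples has three uniform marginals.* To see this, let the prover play optimally. The play is a random cycle through $*$ that repeats no element. Let $m(e,e')$ and $m(e)$ be the probabilities that it uses a given arrow and a given element. Then $m(*)=1$ and $m(\bar e)=m(e)$. Put weight $m(e,e')$ on $(e,e',\bar e)$, and weight $1-m(e)$ on $(e,e,e)$ for $e\neq *$. Every element has total weight 1 in each position. Now divide by $Q$.

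*If $x\notin\mathcal L$, there are $h_1,h_2,h_3:E\to[-2,2]$ with the following properties.* The sum $h_1(e_1)+h_2(e_2)+h_3(e_3)$ is at most 2 on all triples and at most 0 on legal triples, and $\sum_e(h_1+h_2+h_3)(e)\ge1/2$.

To construct them, for a move $e=(c,b)$ let $\psi(e)=\mathrm{val}(c^b)-\mathrm{val}(c)$ at a coin step and $\psi(e)=0$ at a prover step. Thus $\psi(\bar e)=-\psi(e)$ and $|\psi(e)|\le1/2$. Set

$$h_1(e)=-\mathrm{val}(c)-\psi(e)/2,\qquad h_2(e)=\mathrm{val}(c),\qquad h_3(e)=\psi(e)/2.$$

Set $(h_1,h_2,h_3)(*)=(-\mathrm{val}(c_{\rm in}),1,0)$, and let all three functions vanish on padding elements. On the triple of an arrow leaving a move $e=(c,b)$, the sum is $\mathrm{val}(c^b)-\mathrm{val}(c)-\psi(e)\le0$. On the other legal triples it is 0. Finally, $\sum_e(h_1+h_2+h_3)(e)=1-\mathrm{val}(c_{\rm in})\ge1/2$.

**Step 3: subset sums.** Identify $E$ with $[Q]$. For an $N$-subset $T$ of $[2N]$, exactly one of $T$ and its complement contains 1. Let $\mathrm{rk}(T)\in E$ be the lexicographic rank of that set among the $N$-subsets containing 1. This map is two-to-one, invariant under complementation, and computable in polynomial time.

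Apply Lemma 2.3 to a circuit that reads three subsets of $[2N]$ and accepts if they have size $N$ and their images form a legal triple. The three groups of input variables are the last three blocks. On such a block put $g_j=2N\lambda_j-\lambda(B_k)$, and read $T\in\mathcal B_k$ as the set of variables equal to $+1$. Every other variable $s_i$, including $s_0$, gets a two-element block with entries $\pm N\lambda_i$, one for each sign. Then $g(B_k)=0$, and a selection $T_1,\dots,T_K$ encodes a sign vector $s$ with $\sum_kg(T_k)=N\,\lambda\cdot s$.

Suppose $x\in\mathcal L$. Sample a legal triple with uniform marginals, and choose a uniform preimage of each coordinate under $\mathrm{rk}$. Extend this to the solution of $\lambda\cdot s=0$ with $s_0=1$, and negate all signs with probability $1/2$. We get a random admissible selection in which each $T_k$ is uniform on $\mathcal B_k$. Averaging its constraint gives $\mathrm{Val}\le1$.

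Suppose $x\notin\mathcal L$. Let $h(T)=2g(T)$ on the two-element blocks, and $h(T)=2g(T)+h_i(\mathrm{rk}(T))$ on the $i$th large block. Consider an admissible selection $T_1,\dots,T_K$. Either $\sum_kg(T_k)=0$ and its triple is legal, or $\sum_kg(T_k)\le-1$. In both cases $\sum_kh(T_k)\le0$. Also $\sum_k\mathbb E_{T\in\mathcal B_k}h(T)\ge1/(2Q)$, and $|h|\le G:=2\|g\|_1+2$.

Take $z=1/K+h/(K^2G)$. It is nonnegative, and any $K-1$ of its entries sum to at most $(K-1)(K+1)/K^2<1$. So $z$ is feasible, and the lemma holds with $\xi=1/(2QK^2G)$. ∎

### 4.2. The instance

There are three kinds of items.

- The *weighted items* form the set $J=B\cup P$, where $P$ consists of $K$ *penalty items*.
- The *level items* form the set $\Lambda$. There is one for each $j\in J$, together with a *floor* $o$ and a *ceiling* $\star$.
- The *main items* are indexed by $0,1,\dots,K$.

Let $n\ge100$ be the total number of items, and put $\eta=2^{-4n}\xi$.

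**Weights.** Let $C_k=G(4|B|)^k$, with $G$ as above, and put

$$w_j=C_k+g_j\ \ (j\in B_k),\qquad t_k=N_kC_k-G,\qquad W=\sum_{k=1}^KN_kC_k.$$

The $k$th penalty item has weight $W+1-t_k$. All weights are integers in $[1,W]$. We also set $t_0=0$ and $\mathcal B_0=\{\emptyset\}$.

**A random set $R$.** Let $b_1=1$ and $b_{k+1}=N_kb_k+1$. These integers are polynomially bounded, since only three of the $N_k$ exceed 1. We define a random set $R\subseteq J\cup\Lambda$ that contains each element $j$ independently with probability $r_j$.

For $j\in B_k$, let $r_j/(1-r_j)=\eta^{b_k}$. Write

$$f(T)=\Pr[R\cap B=T],\qquad\varphi_k=\Pr[R\cap B\in\mathcal B_k],\qquad\mu=\min_Tf(T)=f(B),\qquad\delta=\mu\eta.$$

For $j\in P$, let $r_j/(1-r_j)=\delta$. Thus $\delta/2\le r_j\le\eta$ for all $j\in J$. Let $r_o=1$ and $r_\star=0.99$, and let $r_i=1/2$ for the other level items.

**Lemma 4.2.**
1. *A selection is admissible if and only if its union has weight at most $W$.*
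2. *If $T\in\mathcal B_k$, then $w(T)\ge t_{k'}$ exactly when $k'\le k$.*
3. *For $0\le k\le K$, the sets $T\subseteq B$ with $w(T)\ge t_k$ and $T\notin\mathcal B_k$ have total $f$-mass at most $2^n\eta\,\varphi_k$.*

*Proof.* The first two parts follow from $|g(T)|<G$, $C_1>2G$, and $C_{k+1}\ge8N_kC_k$.

For the third, let $k\ge1$. A set with no element of a later block and fewer than $N_k$ elements of $B_k$ has weight at most $(N_k-1)C_k+C_k/4+G<t_k$. So each set in question contains an element of a later block, or properly contains a member of $\mathcal B_k$. In either case $f(T)\le f(\emptyset)\eta^{N_kb_k+1}\le\eta\varphi_k$. For $k=0$, every nonempty set has $f(T)\le\eta f(\emptyset)$. ∎

**Levels.** Let $L=\delta^{-2}$. The level item $i$ associated with $j\in J$ has *level* $\theta_i=Lw_j$. Put $\theta_o=1$ and $\theta_\star=L(W+\frac12)$. Let $\Theta=\Theta(R)$ be the largest level of an item in $R\cap\Lambda$. For $j\in J$ define

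$$\gamma_j=\Pr[R\cap J=\{j\}]\cdot\Big(\Pr[\Theta<Lw_j]+\tfrac12\Pr[\Theta=Lw_j]\Big).$$

We have $\Pr[R\cap J=\{j\}]\ge r_j/2$ and $\Pr[\Theta=Lw_j]\ge2^{-n}/100$. Also, $\Theta\le Lw_j$ requires $\star\notin R$. Hence

$$\delta^2\le\gamma_j\le r_j/100.\tag{4.1}$$

**A random set $S$.** Independently of $R$, let $S$ contain each main item $k$ independently with probability $p_k=\delta/\varphi_k\in[\delta,\eta]$. Put $\bar p=\Pr[S=\emptyset]$. Fix a rational parameter $\tau\in[1+\xi/3,\,1+2\xi/3]$. Let $\tau_0=\tau$, and $\tau_k=1$ for $k\ge1$. Define $\alpha_k$, $e_k$, and $d_k$ by

$$\alpha_k=(K-k+\tau_k/2)\,\delta,\qquad d_k=1-e_k,\qquad\bar p\,e_k=(1+\alpha_k)\,p_kd_k.\tag{4.2}$$

Then $0<e_k\le2\eta$.

**The distributions.** Put

$$H=2nLW,\qquad\rho=\delta^4/H,\qquad\kappa=H^2/(\rho\delta^4),\qquad M=\kappa/\Pr[\mathbf a].$$

Here $\Pr[\mathbf a]$ is determined by the last column of the following table, which defines the instance $I_\tau$.

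| Item | Values | Probabilities |
|---|---|---|
| $j\in B$ | $M-\kappa/\gamma_j,\ \ M$ | $1-r_j,\ \ r_j$ |
| $j\in P$ | $M+1-\kappa/\gamma_j,\ \ M+1$ | $1-r_j,\ \ r_j$ |
| $i\in\Lambda\setminus\{o\}$ | $0,\ \ M-\theta_i,\ \ M$ | $(1-\rho)(1-r_i),\ \ \rho,\ \ (1-\rho)r_i$ |
| $o$ | $0,\ \ M-\theta_o,\ \ M$ | $\rho,\ \ \rho,\ \ 1-2\rho$ |
| main item $k$ | $0,\ \ M+e_k,\ \ M+1$ | $\rho,\ \ (1-\rho)(1-p_k),\ \ (1-\rho)p_k$ |

All values are nonnegative, because $M\ge\kappa/\rho$. All numbers are computable from $x$ and $\tau$ in polynomial time.

Call a valuation *regular* if no level item has its middle value, and neither the floor nor any main item has value 0. Irregular valuations have total probability $\iota\le2n\rho$. A regular valuation is determined by the set $R\subseteq J\cup\Lambda$ and the set $S$ of main items that have their highest values. We denote it by $\mathbf v(R,S)$. Conditioned on regularity, $(R,S)$ has the distribution defined above. From now on, subsets of $J\cup\Lambda$ that index valuations always contain $o$.

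### 4.3. A reduced program and its near-optimal solutions

The reduced program has two kinds of variables. The first is a vector $\ell\in\mathbb R_{\ge0}^J$. The second is a subprobability vector $\mathbf y(R)$ on the main items for each $R$, required to be zero when $R\cap P\ne\emptyset$. Define

$$u_0(R)=\max\{\ell(R),\Theta(R)\},\qquad U(R,S)=\max_{T\subseteq R}\Big(u_0(T)+\sum_{k\in S}d_ky_k(T)\Big).$$

The objective, to be maximized, is

$$\Phi(\ell,\mathbf y)=\gamma\cdot\ell+\bar p\,\mathbb E[e\cdot\mathbf y(R)]-\mathbb E[U(R,S)].$$

Note that $u_0\le U\le u_0+1$ and $U(R,\emptyset)=u_0(R)$. The vector $\ell$ will describe the lottery of $\mathbf a$, and $\mathbf y(R)$ will describe the allocation of main items to $\mathbf v(R,\emptyset)$.

We first show that the level items fix $\ell$.

**Lemma 4.3.** *If $\Phi(\ell,\mathbf y)\ge\Phi(Lw,\mathbf 0)-1$, then $\|\ell-Lw\|_1\le L/4$. In particular, $\Phi$ attains its maximum $\Phi^*$.*

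*Proof.* Let $\Gamma(\ell)=\mathbb E[u_0(R)]-\gamma\cdot\ell$. Then $\Phi(\ell,\mathbf y)\le1-\Gamma(\ell)$ and $\Phi(Lw,\mathbf 0)=-\Gamma(Lw)$. So $\Gamma(\ell)-\Gamma(Lw)\le2$.

The event $R\cap J=\{j\}$ and the term $-\gamma_j\ell_j$ together contribute a convex function of $\ell_j$ to $\Gamma$. Its one-sided slopes at $Lw_j$ are $\pm\frac12\Pr[R\cap J=\{j\}]\Pr[\Theta=Lw_j]$. The contribution of the event $|R\cap J|\ge2$ is Lipschitz in $\ell_j$ with constant $r_jn\eta$. Therefore

$$\Gamma(\ell)-\Gamma(Lw)\ \ge\ \sum_{j\in J}r_j\Big(\frac{2^{-n}}{400}-n\eta\Big)|\ell_j-Lw_j|\ \ge\ 8\delta^2\|\ell-Lw\|_1.$$

The bound follows from $L=\delta^{-2}$. The maximum is attained by compactness. ∎

Next we study the part of $\Phi$ on which $u_0$ equals $\theta_\star$. Let $\mathcal F=\{T\subseteq B:w(T)\le W\}$. For a map $\mathbf y$ from $\mathcal F$ to subprobability vectors on the main items, define

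$$\Psi(\mathbf y)=\mathbb E\Big[\mathbf 1_{w(R)\le W}\Big(\mathbf 1_{R\cap P=\emptyset}\;\bar p\,e\cdot\mathbf y(R\cap B)-\max_{T\subseteq R\cap B}\sum_{k\in S}d_ky_k(T)\Big)\Big].$$

Let $\nu=\Pr[R\cap P=\emptyset]\ge1/2$, $\hat\Psi=2\Psi/(\nu\delta^2)$, and $\epsilon=2^{-2n}\xi$.

**Lemma 4.4.** *Every $\mathbf y$ satisfies $\hat\Psi(\mathbf y)\le\tau\,y_0(\emptyset)+\mathrm{Val}\cdot(1-y_0(\emptyset))+\epsilon$. Moreover, $\max\hat\Psi\ge\max\{\tau,\mathrm{Val}\}-\epsilon$.*

*Proof.* Let $V\ge0$ be the maximum of $y_k(T)-y_k(T')$ over all $k$ and all $T\subseteq T'$ in $\mathcal F$. It measures the failure of monotonicity.

Let $\hat\Psi_{\rm lin}$ be obtained from $\hat\Psi$ by replacing the inner maximum with its term $T=R\cap B$. If $V=0$, the two are equal. In general, take $k,T,T'$ attaining $V$. The event that $R\cap J=T'$ and $S=\{k\}$ has probability at least $\nu\mu\delta/2$. On this event the maximum exceeds that term by at least $d_kV\ge V/2$. Hence

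$$\hat\Psi(\mathbf y)\le\hat\Psi_{\rm lin}(\mathbf y)-V/(2\eta).\tag{4.3}$$

For $T\in\mathcal F$, let $\chi(T)$ be the sum of $\delta^{|P'|}$ over nonempty $P'\subseteq P$ with $w(T)+w(P')\le W$. By (4.2) and $p_k=\delta/\varphi_k$,

$$\hat\Psi_{\rm lin}(\mathbf y)=\sum_{k=0}^K\sum_{T\in\mathcal F}\frac{f(T)}{\varphi_k}A_k(T)\,y_k(T),\qquad A_k(T)=\frac{2d_k(\alpha_k-\chi(T))}\delta.$$

The $k$th penalty item fits with $T$ exactly when $w(T)<t_k$. Thus

$$0\le\chi(T)-\delta\,\big|\{k\ge1:w(T)<t_k\}\big|\le2^K\delta^2.$$

Together with Lemma 4.2(2), this gives three facts:

- $A_k(T)<0$ if $w(T)<t_k$;
- $|A_k(T)-\tau_k|\le2^n\eta$ if $T\in\mathcal B_k$;
- $|A_k(T)|\le2n$ always.

Each $\mathcal B_k$ lies in $\mathcal F$, and $f$ is constant on it. By Lemma 4.2(3), the terms of $\hat\Psi_{\rm lin}$ with $w(T)\ge t_k$ therefore sum to

$$\tau\,y_0(\emptyset)+\sum_{k=1}^K\mathbb E_{T\in\mathcal B_k}y_k(T),\tag{4.4}$$

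up to an error of at most $3n^22^n\eta\le\epsilon$. The other terms are nonpositive.

For the upper bound, take an admissible selection, with sets $T_k$ and union $T'\in\mathcal F$. Then

$$\sum_ky_k(T_k)\le\sum_{k=1}^Ky_k(T')+KV\le1-y_0(T')+KV\le1-y_0(\emptyset)+(K+1)V.$$

By scaling the packing program, the sum over $k\ge1$ in (4.4) is at most $\mathrm{Val}\cdot(1-y_0(\emptyset)+(K+1)V)$. Since $(K+1)\mathrm{Val}\le n^2\le1/(2\eta)$, the upper bound follows from (4.3).

For the lower bound, the constant map with $y_0=1$ gives at least $\tau-\epsilon$. Alternatively, let $z$ be an optimal packing solution. Put $y_0=0$, and for $k\ge1$ put

$$y_k(T)=\max\{z(T'):T'\in\mathcal B_k,\ T'\subseteq T\},$$

where an empty maximum is 0. For $T\in\mathcal F$ the maximizing sets form an admissible selection, so $\mathbf y(T)$ is a subprobability vector. Here $V=0$, and $y_k(T)=0$ whenever $w(T)<t_k$. So $\hat\Psi(\mathbf y)\ge\mathrm{Val}-\epsilon$. ∎

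**Lemma 4.5.** *Suppose $\Phi(\ell,\mathbf y)\ge\Phi^*-2\delta^3$, and let $\{o,\star\}\subseteq X\subseteq\Lambda$. Then $y_0(X)\ge0.99$ if $x\in\mathcal L$, and $y_0(X)\le0.01$ if $x\notin\mathcal L$.*

*Proof.* Call $R$ *flat* if $\star\in R$ and $w(R)\le W$. Lemma 4.3 gives three cases:

- if $R$ is flat, then $u_0(R)=\theta_\star$;
- if $w(R)>W$, then $u_0(R)\ge\theta_\star+L/4$;
- in the remaining case, $u_0(R)\le\theta_\star-L/4$.

Since $L/4>1$, the maximum defining $U(R,S)$ is attained only at flat sets when $R$ is flat, and only at nonflat sets when $R$ is not. For this fixed $\ell$, the objective is therefore a term that does not involve the values of $\mathbf y$ on flat sets, plus

$$\mathbb E\Big[\mathbf 1_{R\text{ flat}}\Big(\bar p\,e\cdot\mathbf y(R)-\max_{T\subseteq R,\ T\text{ flat}}\sum_{k\in S}d_ky_k(T)\Big)\Big].\tag{4.5}$$

For each $X$ as in the statement, define $\mathbf y^X(T)=\mathbf y(X\cup T)$ on $\mathcal F$. Restrict the maximum in (4.5) to sets with the same level items as $R$. This shows that (4.5) is at most $\sum_X\Pr[R\cap\Lambda=X]\,\Psi(\mathbf y^X)$, with equality when all the maps $\mathbf y^X$ coincide.

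We are free to replace every $\mathbf y^X$ by the same maximizer of $\Psi$. Near-optimality thus implies

$$\sum_X\Pr[R\cap\Lambda=X]\,\big(\max\Psi-\Psi(\mathbf y^X)\big)\le2\delta^3.$$

Each probability here is at least $2^{-n}$. So $\hat\Psi(\mathbf y^X)\ge\max\hat\Psi-2^{n+3}\delta\ge\max\hat\Psi-\epsilon$. By Lemma 4.4,

$$\tau\,y_0(X)+\mathrm{Val}\cdot(1-y_0(X))\ge\max\{\tau,\mathrm{Val}\}-3\epsilon.$$

If $x\in\mathcal L$, then $\tau-\mathrm{Val}\ge\xi/3$, and so $1-y_0(X)\le9\cdot2^{-2n}$. Otherwise $\mathrm{Val}-\tau\ge\xi/3$, and so $y_0(X)\le9\cdot2^{-2n}$. ∎

### 4.4. Returning to the standard linear program

Call a regular valuation *rich* if $S\ne\emptyset$ or $R\cap P\ne\emptyset$, that is, if some item has value $M+1$. Let $Z=M-\kappa+\Pr[\mathbf v(R,S)\text{ is rich}]$. This number does not depend on $\tau$.

**Lemma 4.6.** $\mathrm{Opt}(I_\tau)\ge Z+\Phi^*-\delta^3$.

*Proof.* Let $(\ell,\mathbf y)$ maximize $\Phi$, and put $\beta=H/\kappa$. Multiply $\mathbf y$ by $1-n\beta$, which lowers $\Phi$ by at most $n\beta$. By Lemma 4.3, $\ell(J)\le H$ and $U+1\le H$. We build a menu in two parts.

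*Lotteries for regular valuations.* The lottery of $\mathbf v(R,S)$ puts probability $\beta$ on each item of $R$. The rest is assigned as follows.

- If the valuation is not rich, put $y_k(R)$ on each main item $k$ and the remainder on $o$.
- If it is rich, let $T$ attain the maximum in $U(R,S)$. Put $y_k(T)$ on each $k\in S$ and the remainder on an item of value $M+1$.

Price the lottery so that $\mathbf v(R,S)$ has utility $U(R,S)$. The price is $M+e\cdot\mathbf y(R)-U(R,S)$ in the first case, and at least $M+1-n\beta-U(R,S)$ in the second.

*Further lotteries.* Let $\pi_j=\gamma_j\ell_j/\kappa$ for $j\in J$, so that $\pi(J)<1$. Offer $\pi$ at price $\pi\cdot\mathbf a\ge M\pi(J)-H$. For each $j\in J$, offer the lottery $\pi^j$ that completes $\pi$ with item $j$, charging the high value of $j$ per unit of added probability. Finally, offer each level item $i$ outright at price $M-\theta_i$, and each main item outright at price $M$.

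*Choices of regular valuations.* The valuation $\mathbf v(R',S')$ gets at most $\max\{\ell(R'),\Theta(R'),1\}=u_0(R')$ from the further lotteries. Consider its utility from the lottery of $\mathbf v(R,S)$.

If $R\not\subseteq R'$, some item of $R$ loses at least $\kappa$ in value. The utility is then at most $U(R,S)+1-\beta\kappa\le0$.

Now let $R\subseteq R'$. If $\mathbf v(R,S)$ is not rich, the utility is $u_0(R)+\sum_{k\in S'}d_ky_k(R)$. If it is rich, every item in its lottery already has its highest value, so the utility is at most

$$U(R,S)-\sum_{k\in S\setminus S'}d_ky_k(T)=u_0(T)+\sum_{k\in S\cap S'}d_ky_k(T).$$

Both quantities are at most $U(R',S')$. So each regular valuation can be assigned its own lottery.

*Choices of irregular valuations.* No lottery gives $\mathbf a$ positive utility. For the lotteries of regular valuations, this is because $\mathbf a$ values $o$ at 0. Assign $\pi$ to $\mathbf a$. This contributes at least $\gamma\cdot\ell-\Pr[\mathbf a]H$ to the revenue.

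Every other valuation has a favorite lottery that is complete. Indeed, if some $j\in J$ is high, then $\pi^j$ is as good as $\pi$, which is at least as good as buying nothing. Otherwise $\pi$ gives utility 0, and some level or main item can be bought outright with nonnegative utility. Every complete lottery on the menu costs at least $M-H$.

Summing the payments and using $\Pr[\mathbf a]M=\kappa$, the revenue is at least

$$Z+\Phi^*-2n\beta-\iota(H+1)\ge Z+\Phi^*-\delta^3.\qquad∎$$

**Lemma 4.7.** *Let $(u,\mathbf q)$ be an optimal mechanism for $I_\tau$. Define $\ell_j=\kappa\,q_j(\mathbf a)/\gamma_j$ for $j\in J$, and $y_k(R)=q_k(\mathbf v(R,\emptyset))$ when $R\cap P=\emptyset$. Then $\mathrm{Opt}(I_\tau)\le Z+\Phi(\ell,\mathbf y)+\delta^3$.*

*Proof.* For $i\in\Lambda$, let $\mathbf a^i$ be $\mathbf a$ with item $i$ raised to its middle value. Put

$$s_i=\sum_{j\in J}q_j(\mathbf a^i),\qquad\sigma_i=1-q_i(\mathbf a^i)-s_i\ge0,\qquad\bar u=\mathbb E[u(\mathbf v(R,S))].$$

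Applying (2.1) to the lotteries of $\mathbf a$ and $\mathbf a^i$ gives

$$u(\mathbf v(R,S))\ge\ell(R),\qquad u(\mathbf v(R,S))\ge\theta_iq_i(\mathbf a^i)+\sum_{j\in R\cap J}\frac\kappa{\gamma_j}q_j(\mathbf a^i)\quad\text{for }i\in R\cap\Lambda.\tag{4.6}$$

Take expectations, using (4.1) and $r_i\ge1/2$. We obtain $\bar u\ge100\,\gamma\cdot\ell$ and $\bar u\ge50\,\kappa s_i$.

We now bound the payments. The valuation $\mathbf a$ contributes at most $\Pr[\mathbf a]M\sum_{j\in J}q_j(\mathbf a)=\gamma\cdot\ell$. The valuation $\mathbf a^i$ pays at most $M(1-\sigma_i)$, and $\Pr[\mathbf a^i]M\ge\rho\kappa$. Any other irregular valuation pays at most $M+1$. A regular valuation pays at most $M+1-u$ if it is rich, and at most $M+e\cdot\mathbf y(R)-u$ if it is not. Let $Y=\Pr[\text{rich}]+\bar p\,\mathbb E[e\cdot\mathbf y(R)]\in[0,1]$. Then

$$\mathrm{Opt}(I_\tau)\le M-\kappa+\gamma\cdot\ell-\rho\kappa\sum_i\sigma_i+\iota+(1-\iota)(Y-\bar u).\tag{4.7}$$

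On the other hand, $\Phi^*\ge\Phi(0,\mathbf 0)\ge-\theta_\star$, so Lemma 4.6 gives $\mathrm{Opt}(I_\tau)\ge M-\kappa-H+1$. Comparing this with (4.7) yields $\rho\kappa\sum_i\sigma_i+\bar u/2\le H$. Thus $\bar u\le2H$, and both $\sigma_i$ and $s_i$ are at most $H/(\rho\kappa)$. Hence

$$\theta_i\big(1-q_i(\mathbf a^i)\big)\le2H^2/(\rho\kappa)=2\delta^4.$$

By (4.6), $u(\mathbf v(T,\emptyset))\ge u_0(T)-2\delta^4$ for every $T$. For $T\subseteq R$ we have $\mathbf v(R,S)\ge\mathbf v(T,\emptyset)$, so (2.1) gives

$$u(\mathbf v(R,S))\ge u(\mathbf v(T,\emptyset))+\sum_{k\in S}d_ky_k(T).$$

Therefore $\bar u\ge\mathbb E[U(R,S)]-2\delta^4$. Substituting in (4.7),

$$\mathrm{Opt}(I_\tau)\le Z+\Phi(\ell,\mathbf y)+2\delta^4+\iota(1+2H)\le Z+\Phi(\ell,\mathbf y)+\delta^3.\qquad∎$$

### 4.5. Proofs of the main theorems

*Proof of Theorem 1.1.* Both problems can be decided in exponential time by solving the linear program of section 2.1.

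For Allocation, take $\tau=1+\xi/3$. By Lemmas 4.6 and 4.7, every optimal mechanism for $I_\tau$ induces a pair with $\Phi(\ell,\mathbf y)\ge\Phi^*-2\delta^3$. Apply Lemma 4.5 with $X=\{o,\star\}$. The valuation $\mathbf v(X,\emptyset)$ receives main item 0 with probability at least $0.99$ if $x\in\mathcal L$, and at most $0.01$ otherwise. This is a many-one reduction.

For Revenue, also take $\tau'=1+2\xi/3$, and mark its quantities with primes. The two instances differ only in $e_0$. By (4.2),

$$\Delta:=e_0'-e_0=d_0d_0'\cdot\frac{p_0}{\bar p}\cdot\frac{\delta\xi}6\ \ge\ \frac{\delta^2\xi}{12}\ \ge\ 100\,\delta^3.$$

Raising $e_0$ by $\Delta$ lowers $U(R,S)$ by at most $\Delta$, and only when $0\in S$. So for every $(\ell,\mathbf y)$,

$$\Delta\,\bar p\,\mathbb E[y_0(R)]\le\Phi'(\ell,\mathbf y)-\Phi(\ell,\mathbf y)\le\Delta\big(\mathbb E[y_0(R)]+p_0\big).$$

With probability at least $0.98$, the set $R$ is one of the sets $X$ in Lemma 4.5. If $x\in\mathcal L$, evaluating at a maximizer of $\Phi$ gives $\Phi'^*-\Phi^*\ge0.9\Delta$. If $x\notin\mathcal L$, evaluating at a maximizer of $\Phi'$ gives $\Phi'^*-\Phi^*\le0.1\Delta$.

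By Lemmas 4.6 and 4.7, $\mathrm{Opt}(I_{\tau'})-\mathrm{Opt}(I_\tau)$ is within $2\delta^3$ of $\Phi'^*-\Phi^*$. Binary search with polynomially many Revenue queries finds both revenues within $\Delta/10$, which decides whether $x\in\mathcal L$. ∎

*Proof of Theorem 1.3.* A coin with rational bias can be simulated by fair coins with exponentially small error. One run of an approximate sampler thus solves Allocation with error probability below $1/3$. By Theorem 1.1 this gives $\mathrm{EXP}=\mathrm{BPP}$, which proves the second statement.

Now suppose that $\mathcal A$ exists. It is in particular such a sampler, so $\mathrm{EXP}=\mathrm{BPP}$. Next run $\mathcal A$ deterministically, taking at each coin toss an outcome of positive probability. This takes polynomial time. It answers Allocation correctly whenever the probability in question is 1 in all optimal mechanisms or 0 in all of them. Theorem 1.2 then gives $\mathrm{P}^{\#\mathrm{P}}=\mathrm{P}$. Since $\mathrm{BPP}\subseteq\mathrm{P}^{\#\mathrm{P}}$, we obtain $\mathrm{EXP}=\mathrm{P}$, contradicting the time hierarchy theorem. ∎

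## 5. Conclusions

Exactly optimal lottery pricing for a unit-demand buyer with independent values is EXP-complete at support size 3 and #P-hard at support size 2. We do not know whether the latter case is also EXP-complete. Our construction uses the third value to keep the level items and the main items out of the lottery sold to the lowest valuation. It also leaves open the complexity of approximating the optimal revenue within a factor $1-1/\mathrm{poly}(n)$.
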